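\documentclass{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Multi-objective bi-level optimization\\ at the oracle cost of a single objective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\quad
The gMOBA method of Yang, Yao, Yin, Zeng and Zhang for Multi-Objective Bi-Level Optimization (MOBLO) has Pareto stationary limit points. It comes with no rate, and it tracks one linear system for each of the $m$ objectives. Later work obtains a rate for smooth unconstrained problems, at a cost that is still linear in $m$. We remove this factor, under the assumptions of gMOBA, which allow constraints and a different nonsmooth term in each objective. Our method, rMOBA, tracks one linear system and learns the others by rank-one corrections. It returns an $\eps$-Pareto stationary point at which no objective exceeds its initial value. This takes $O(\kappa^{7/2}\Delta\eps^{-2})+\widetilde O(\kappa^{7/2}\eps^{-4/3}\log(2m))$ gradients and Hessian-vector products, where $\kappa$ is the condition number and $\Delta$ is the initial gap. The leading term contains neither $m$ nor a logarithm, and its order in $\eps$ is optimal. A single-loop version uses three Hessian-vector products per iteration and obeys the same bound with $\kappa^4$ in place of $\kappa^{7/2}$. With restarts, every limit point of the iterates is Pareto stationary.

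\medskip
\noindent\textbf{Keywords}\quad multi-objective, bi-level optimization, oracle complexity, Pareto stationarity, rank-one update

\section{Introduction}

We study the MOBLO problem
\begin{equation}\label{P}
\min_{x\in\X,\ y\in\R^{n_2}}\ \big(F_1(x,y)+g_1(x),\dots,F_m(x,y)+g_m(x)\big)
\quad\text{s.t.}\quad y=y^*(x):=\argmin_{y'} f(x,y').
\end{equation}
Here $\X\subseteq\R^{n_1}$ is closed and convex. In the upper-level (UL) objectives, $F_i$ is smooth and need not be convex, while $g_i$ is convex and need not be smooth. The lower-level (LL) objective $f$ is smooth and strongly convex in $y$. We write $\varphi_i(x)=F_i(x,y^*(x))$ and $\Phi_i=\varphi_i+g_i$.

Yang et al.\ \cite{YYYZZ} proposed the single-loop method gMOBA for \eqref{P}. Their main result, \cite[Theorem 3.9]{YYYZZ}, says that its limit points are Pareto stationary when the step sizes are small. Each hypergradient $\nabla\varphi_i$ involves its own linear system, so one iteration of gMOBA needs $m$ UL gradients and $m$ products with the Hessian of $f$.

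Pareto stationarity alone would not justify this expense, because one can reach it by minimizing $\Phi_1$ and letting the other objectives deteriorate. The $m$ systems buy simultaneous descent. By \cite[Proposition 3.7]{YYYZZ}, gMOBA keeps every $\Phi_i$ below its initial value, up to the initial tracking errors. A cheaper method should keep this property, which leads to the following question.

\emph{Can one find a Pareto stationary point that is no worse than the starting point in any objective, with as few gradients and Hessian-vector products as a single objective needs?}

\subsection{Main Contributions}

We show that, to leading order, the best known single-objective bounds hold for $m$ objectives. Let $\kappa$ be the condition number, let $\Delta$ be the largest amount by which all objectives can be lowered together, and put
\begin{equation}\label{B}
\Lambda=6+\log m,\qquad
\mathcal B=\frac{\Delta}{\eps^{2}}+\frac{\Lambda}{\eps^{4/3}}\log\frac{\kappa\Lambda}{\eps}.
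\end{equation}
Theorem \ref{main} gives the following for a new method, rMOBA.
\begin{itemize}
\item It returns an $\eps$-Pareto stationary point $\hat x$ with $\Phi_i(\hat x)\le\Phi_i(x^0)$ for every $i$, with no error term. It uses $O(\kappa^{7/2}\mathcal B)$ gradients and Hessian-vector products of $f$, and $O(\kappa^3\mathcal B)$ gradients of weighted sums of the $F_i$. The best earlier bound we know for a common-descent method is $\widetilde O(m\kappa^{7/2}\eps^{-2})$ Hessian-vector products, for $g_i=0$ and $\X=\R^{n_1}$ \cite{Zhang}.
\item A single-loop version needs $O(\kappa^4\mathcal B)$ iterations. Each has two UL gradients, one LL gradient and three Hessian-vector products, whatever the value of $m$.
\item With restarts, all limit points of the iterates are Pareto stationary. The conclusion of \cite[Theorem 3.9]{YYYZZ} is therefore retained.
\end{itemize}
For fixed $\kappa$ and $\Delta$, the bounds have the optimal order $\eps^{-2}$ even when $m$ is as large as $\exp(\eps^{-0.6})$; see Remark \ref{opt}. The savings concern derivatives. At each iteration rMOBA also reads the $m$ values $F_i(x,y)$. Like gMOBA, it stores $m$ vectors and solves an explicit convex subproblem.

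\subsection{Related Work}

{\bf Multi-Objective Bi-Level Optimization.}
FORUM \cite{FORUM} is a first-order method with rate $O(K^{-1/4})$ for a KKT measure. The closest result to ours is that of Zhang et al.\ \cite{Zhang}, for smooth unconstrained problems. In our convention for $\eps$, their deterministic method takes $O(\kappa^3\eps^{-2})$ outer iterations, each with $\widetilde O(\sqrt\kappa)$ conjugate gradient steps per objective. They also treat preferences and noise, which we do not.

{\bf Bi-Level Optimization.}
Updating $x$, $y$ and the solution of the linear system together follows \cite{SOBA}. For one objective, single-loop bounds of order $\kappa^5\eps^{-2}$ and $\kappa^4\eps^{-2}$ are proved in \cite{Zhou} and \cite{Ying}. The best known bound with inner loops is $\widetilde O(\kappa^{7/2}\eps^{-2})$, against a lower bound $\Omega(\kappa^{5/2}\eps^{-2})$; see \cite{CJZ}. We match the exponents $4$ and $7/2$ and do not improve them.

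{\bf Multi-Objective Optimization.}
Common-descent methods \cite{FS,TFY} use all $m$ gradients at every step. FAMO \cite{FAMO} adjusts weights from function values, and PSMGD \cite{PSMGD} recomputes all gradients only periodically. For neither do we know a guarantee of simultaneous descent at a cost independent of $m$. We use log-sum-exp smoothing \cite{Nes} with an increasing temperature, a device familiar from exponential weights \cite{CBL}.

{\bf Learning a Matrix While Optimizing.}
Our rank-one correction is a weighted variant of the adjoint Broyden update \cite{SGW}. Global rates have been derived from the cumulative error of a learned matrix in \cite{JJM}. Closest in technique are Karmarkar, O'Carroll and Sidford \cite{KOS1,KOS2}, who solve bilinear games by charging model errors to a weighted Frobenius norm. We borrow that idea. In our setting the matrix moves with the iterate, the problem is nonconvex, and neither the values $\varphi_i$ nor products with their Jacobian are available exactly. We correct the values by an adjoint-weighted residual, as in \cite{PG}.

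\section{Preliminaries}

Inequalities between vectors are componentwise. Write $z=(x,y)$ and $\Z=\X\times\R^{n_2}$. A vector subscript denotes a weighted sum. For example, $F_\lambda=\sum_i\lambda_iF_i$ for $\lambda\in\R^m$.

\begin{assumption}\label{A}
There are constants $L\ge2\mu>0$ such that:
\begin{enumerate}[(a)]
\item $f(x,\cdot)$ is $\mu$-strongly convex for each $x\in\X$;
\item $f$ is $C^2$, and $\nabla f$ and $\nabla^2f$ are $L$-Lipschitz on $\Z$;
\item each $F_i$ is $C^1$, and on $\Z$ its gradient is $L$-Lipschitz and has norm at most $L$;
\item each $g_i$ is convex and continuous on an open set containing $\X$.
\end{enumerate}
\end{assumption}

This is \cite[Assumption 2.1]{YYYZZ} without the lower bound on $F_i$, and it is in force throughout. Dividing all functions by $L$, we take $L=1$ and $\mu=1/\kappa$, where $\kappa\ge2$. We set
\[
\ell=16\kappa^3,\qquad
\Delta=\sup_{x\in\X}\min_i\big(\Phi_i(x^0)-\Phi_i(x)\big),\qquad
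l_i(x;x')=\ip{\nabla\varphi_i(x)}{x'-x}+g_i(x')-g_i(x).
\]
The gap $\Delta$ is the merit function used in \cite{TFY2}. It is finite as soon as one $\Phi_i$ is bounded below.

\begin{definition}
A point $x\in\X$ is Pareto stationary if $\max_i\Phi_i'(x;x'-x)\ge0$ for all $x'\in\X$. It is $\eps$-Pareto stationary if $\G(x):=\ell\|d_\ell(x)\|\le\eps$, where
\[
d_\ell(x)=\argmin_{d:\ x+d\in\X}\Big\{\max_il_i(x;x+d)+\tfrac\ell2\|d\|^2\Big\}.
\]
\end{definition}

By convexity of the $g_i$, a point $x$ is Pareto stationary exactly when $\max_il_i(x;x')\ge0$ for all $x'\in\X$. This is equivalent to $\G(x)=0$ \cite{TFY}, the criterion used in \cite{YYYZZ}. For $g_i=0$ and $\X=\R^{n_1}$, $\G(x)$ is the usual distance from $0$ to the convex hull of the $\nabla\varphi_i(x)$. The problem defining $d_\ell(x)$ is $\ell$-strongly convex, so comparison with $d=0$ gives
\begin{equation}\label{dl}
\max_il_i(x;x+d_\ell(x))\le-\ell\|d_\ell(x)\|^2 .
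\end{equation}

For $\tau>0$ and $U\in\R^m$ let $\Psi_\tau(U)=\tau\log\sum_i\exp(U_i/\tau)$. Then $\Psi_\tau(U)\ge\max_iU_i$, and $\nabla\Psi_\tau(U)$ is a positive probability vector. For every probability vector $\lambda$, with entropy $\Ent(\lambda)=-\sum_i\lambda_i\log\lambda_i\in[0,\log m]$, direct substitution gives
\begin{equation}\label{gibbs}
\ip\lambda U+\tau\Ent(\lambda)=\Psi_\tau(U)-\tau\KL\big(\lambda\,\|\,\nabla\Psi_\tau(U)\big),
\end{equation}
where $\KL(\lambda'\|\lambda)=\sum_i\lambda_i'\log(\lambda_i'/\lambda_i)$. Applying $-\log t\ge1-t$ with $t=\sqrt{\lambda_i/\lambda_i'}$, we also have, for positive probability vectors,
\begin{equation}\label{kl}
\KL(\lambda'\|\lambda)\ge\sum_i\Big(\sqrt{\lambda_i'}-\sqrt{\lambda_i}\Big)^2\ge\frac12\sum_i\frac{(\lambda_i'-\lambda_i)^2}{\lambda_i'+\lambda_i}.
\end{equation}

\section{Rank-One Multi-Objective Bilevel Algorithm}

We first describe rMOBA and then prove its guarantees.

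\subsection{Algorithm Formulation}

For $z\in\Z$ define
\[
A(z)=\begin{pmatrix}I&\nabla^2_{xy}f(z)\\0&\nabla^2_{yy}f(z)\end{pmatrix},\qquad
q_i(z)=\big(q_i^x(z),q_i^y(z)\big)=A(z)^{-1}\nabla F_i(z).
\]
Implicit differentiation gives $\nabla\varphi_i(x)=q_i^x(x,y^*(x))$, and $q_i^y$ solves the $i$th linear system of gMOBA. Our method keeps weights $\lambda^k$ and one vector $w^k$ that tracks $q^y_{\lambda^k}(z^k)$. It also keeps rough estimates $b_i^k=(p_i^k,v_i^k)$ of $q_i(z^k)$. These need only predict the effect of the changes of weights that actually occur.

{\bf Inner steps.} For a function $\psi$ with $\kappa^{-1}I\preceq\nabla^2\psi\preceq I$, define $T(\psi,y)$ and $\theta$ in one of two ways.
\begin{itemize}
\item[(S)] Single loop: $T(\psi,y)=y-\nabla\psi(y)$, and $\theta=1/\kappa$.
\item[(A)] Accelerated: $T(\psi,y)$ is the result of $N=\lceil\sqrt{8\kappa}\,\rceil$ steps of the method OGM-G \cite{KF} started at $y$, and $\theta=1/2$.
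\end{itemize}

{\bf Parameters.} Given $\eps\in(0,1]$, set $c=10^{-4}$, $\bar R=c\eps/\ell$, $\gamma=c\eps^{1/3}/\kappa^3$ and
\begin{equation}\label{par}
\tau_0=\frac{\eps\bar R}{\Lambda},\qquad R_k=\min\{\bar R,\gamma\tau_k\},\qquad r_k=\theta R_k,\qquad \tau_{k+1}=\tau_k+\frac{\eps r_k}{4\Lambda}.
\end{equation}
The temperature $\tau_k$ starts small, which protects every objective. It then grows in proportion to the guaranteed progress.

{\bf Update of $x$ and $\lambda$.} Let $\bar\Phi_i=F_i(z^0)+g_i(x^0)$. At iteration $k$ compute
\begin{equation}\label{res}
\rho^k=\nabla_yf(z^k),\quad
d^k=\nabla_xF_{\lambda^k}(z^k)-\nabla_{xy}^2f(z^k)w^k,\quad
\sigma^k=\nabla_{yy}^2f(z^k)w^k-\nabla_yF_{\lambda^k}(z^k).
\end{equation}
We model $\Phi_i(x)-\bar\Phi_i$ by
\[
M_i^k(x)=F_i(z^k)+\ip{b_i^k}{(x-x^k,-\rho^k)}+g_i(x)-\bar\Phi_i ,
\]
and set
\begin{gather}
x^{k+1}\in\argmin_{x\in\X,\ \|x-x^k\|\le r_k}\Big\{\Psi_{\tau_{k+1}}\big(M^k(x)\big)+\ip{d^k-p^k_{\lambda^k}}{x-x^k}\Big\},\label{xup}\\
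U^{k+1}=M^k(x^{k+1}),\qquad \lambda^{k+1}=\nabla\Psi_{\tau_{k+1}}(U^{k+1}).\label{lup}
\end{gather}
Problem \eqref{xup} is convex, has a compact feasible set, and needs no further access to $F_i$ or $f$.

{\bf Update of $b_i$, $y$ and $w$.} Put
\[
\delta^k=\lambda^{k+1}-\lambda^k,\quad \omega^k=\lambda^{k+1}+\lambda^k,\quad
\chi_k=\Big(\sum_i\frac{(\delta_i^k)^2}{\omega_i^k}\Big)^{1/2},\quad
e^k=A(z^k)\,b^k_{\delta^k}-\nabla F_{\delta^k}(z^k).
\]
Let $\Pi$ be the projection onto the ball of radius $2\kappa$ about $0$. We set
\begin{gather}
b_i^{k+1}=\Pi\Big(b_i^k-\frac{\delta_i^k}{2\omega_i^k\chi_k^2}A(z^k)^\top e^k\Big)\qquad(b_i^{k+1}=b_i^k\text{ if }\chi_k=0),\label{bup}\\
y^{k+1}=T\big(f(x^k,\cdot),y^k\big),\qquad w^{k+1}=T\big(\psi_k,\,w^k+v^k_{\delta^k}\big),\label{yup}
\end{gather}
where $\psi_k(w)=\frac12\ip{w}{\nabla_{yy}^2f(z^k)w}-\ip{\nabla_yF_{\lambda^{k+1}}(z^k)}{w}$.

{\bf Stopping test.} With $\hat d^k=d^k+p^k_{\delta^k}$, define the computable quantities
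\begin{equation}\label{cert}
\begin{gathered}
h_k(x)=\ip{\hat d^k}{x-x^k}+g_{\lambda^{k+1}}(x)-g_{\lambda^{k+1}}(x^k),\qquad \pi_k=-h_k(x^{k+1}),\\
\eta_k=2\kappa\big(\|\sigma^k\|+\|e^k\|\big),\qquad \Gamma_k=\pi_k/r_k+\eta_k+\ell R_k .
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{rank-one Multi-Objective Bilevel Algorithm (rMOBA)}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $x^0\in\X$, $y\in\R^{n_2}$, $\eps\in(0,1]$, option (S) or (A).
\STATE While $\|\nabla_yf(x^0,y)\|>R_0$, replace $y$ by $T(f(x^0,\cdot),y)$. Call the result $y^0$.
\STATE Set $w^0=0$, $b_i^0=0$, $U^0=0$ and $\lambda^0=(1/m,\dots,1/m)$.
\FOR{$k=0,1,\dots$}
\STATE Compute $x^{k+1}$, $U^{k+1}$, $\lambda^{k+1}$ by \eqref{res}--\eqref{lup}.
\STATE Compute $b_i^{k+1}$, $y^{k+1}$, $w^{k+1}$ by \eqref{bup}--\eqref{yup}.
\STATE If $\Gamma_k\le\eps$, set $K=k+1$ and leave the loop.
\ENDFOR
\STATE {\bf Output:} $\hat x=x^K$ if $\max_iU_i^K+2\tau_K\le0$, and $\hat x=x^0$ otherwise.
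\end{algorithmic}
\end{algorithm}

\begin{remark}\label{cost}
Under (S), an iteration evaluates, all at $z^k$, the vector $(F_1,\dots,F_m)$, the gradients $\nabla F_{\lambda^k}$, $\nabla F_{\lambda^{k+1}}$, $\nabla_yf$, and the products of $\nabla^2f$ with $(0,w^k)$, $(0,v^k_{\delta^k})$ and $e^k$. Option (A) adds $O(\sqrt\kappa)$ gradients and Hessian-vector products of $f$. By Lemma \ref{inner} below, line 2 applies $T$ at most $\lceil\theta^{-1}\log(1+\|\nabla_yf(x^0,y)\|/R_0)\rceil$ times. We leave this logarithmic initial cost out of the stated bounds.
\end{remark}

\subsection{Convergence Analysis}

\subsubsection{Preliminary Results on rMOBA}

We will use the following consequences of the parameter choices without further comment:
\[
\kappa^{-1}\le\theta\le\tfrac12,\qquad R_k\le R_{k+1}\le(1+\theta/8)R_k,\qquad \ell R_k\le c\eps,\qquad R_k\le\gamma\tau_k,\qquad\gamma\kappa^3\le c .
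\]

\begin{lemma}\label{inner}
Under either option, $y^+=T(\psi,y)$ satisfies
\[
\|\nabla\psi(y^+)\|\le(1-\theta)\|\nabla\psi(y)\|,\qquad \|y^+-y\|\le3\kappa\theta\|\nabla\psi(y)\|.
\]
\end{lemma}
\begin{proof}
Under (S), $\nabla\psi(y^+)=(I-H)\nabla\psi(y)$, where $H$ is an average of Hessians of $\psi$, and $\|y^+-y\|=\|\nabla\psi(y)\|$. Both claims follow.

For (A) we use the theorem of Kim and Fessler \cite{KF}. For a convex function with $1$-Lipschitz gradient and a minimizer, $N$ steps of OGM-G, with one gradient each, give
\[
\|\nabla\psi(y^+)\|^2\le\frac{4(\psi(y)-\min\psi)}{(N+1)^2}.
\]
Strong convexity gives $\psi(y)-\min\psi\le\frac\kappa2\|\nabla\psi(y)\|^2$, which proves the first claim. It also gives $\|y^+-y\|\le\kappa\|\nabla\psi(y^+)-\nabla\psi(y)\|\le\frac32\kappa\|\nabla\psi(y)\|$.
\end{proof}

Parts (i) and (ii) of the next lemma are standard estimates; compare \cite{GW}.

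\begin{lemma}\label{basic}
Let $z=(x,y)\in\Z$ and $\rho=\nabla_yf(z)$.
\begin{enumerate}[(i)]
\item $\|A(z)\|\le\sqrt2$, $\|A(z)^{-1}\|\le2\kappa$ and $\|q_i(z)\|\le2\kappa$. The map $q_i$ is $4\kappa^2$-Lipschitz on $\Z$.
\item $\nabla\varphi_i$ is $(\ell/2)$-Lipschitz on $\X$, and $\|\nabla\varphi_i(x)-q_i^x(z)\|\le\ell\|\rho\|/4$.
\item If $x+s\in\X$ and $\|s\|,\|\rho\|\le R$, then
$\big|\varphi_i(x+s)-F_i(z)-\ip{q_i(z)}{(s,-\rho)}\big|\le9\kappa^3R^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The vector $A(z)(p,v)=(p,0)+\nabla^2f(z)(0,v)$ has norm at most $\|p\|+\|v\|$. If it equals $(\xi_1,\xi_2)$, then $\|v\|\le\kappa\|\xi_2\|$ and $\|(p,v)\|\le\|\xi_1\|+\sqrt2\kappa\|\xi_2\|\le2\kappa\|(\xi_1,\xi_2)\|$. This proves the three bounds, and also $\|q_i^y\|\le\kappa$. Next,
\[
A(z)\big(q_i(z)-q_i(z')\big)=\nabla F_i(z)-\nabla F_i(z')-\big(\nabla^2f(z)-\nabla^2f(z')\big)\big(0,q_i^y(z')\big)
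\]
has norm at most $2\kappa\|z-z'\|$, which gives the Lipschitz constant.

(ii) For $x'\in\X$, strong convexity gives
\begin{equation}\label{ystar}
\|y-y^*(x')\|\le\kappa\|\nabla_yf(x',y)\|\le\kappa\big(\|\rho\|+\|x'-x\|\big).
\end{equation}
Thus $y^*$ is $\kappa$-Lipschitz and $\|y-y^*(x)\|\le\kappa\|\rho\|$. Now apply (i).

(iii) With $z$ fixed, the function $F_i(\cdot)-\ip{q_i^y(z)}{\nabla_yf(\cdot)}$ has a $2\kappa$-Lipschitz gradient. At $z$ its value is $F_i(z)-\ip{q_i^y(z)}\rho$ and its gradient is $(q_i^x(z),0)$. At $z'=(x+s,y^*(x+s))$ its value is $\varphi_i(x+s)$. By \eqref{ystar}, $\|z'-z\|\le3\kappa R$, so the Taylor remainder is at most $\kappa(3\kappa R)^2$.
\end{proof}

\subsubsection{Fundamental Descent Lemmas}

Let $u(x)=\Phi(x)-\bar\Phi$ and $E_i^k=b_i^k-q_i(z^k)$. Let $a_k=\|e^k\|/\chi_k$, with $a_k=0$ if $\chi_k=0$. Then
\begin{equation}\label{facts}
\|E_i^k\|\le4\kappa,\qquad e^k=A(z^k)E^k_{\delta^k},\qquad \|e^k\|=a_k\chi_k,\qquad
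2\sum_i(\delta_i^k)_+=\|\delta^k\|_1\le\sqrt2\,\chi_k ,
\end{equation}
the last by the Cauchy--Schwarz inequality and $\sum_i\omega_i^k=2$. We work with
\[
S_k=2\kappa R_k\|\sigma^k\|,\qquad
W_k=\sum_i\lambda_i^k\|E_i^k\|^2,\qquad
V_k=\ip{\lambda^k}{u(x^k)}+\tau_k\Ent(\lambda^k)+4S_k .
\]
Here $V_k$ is a single Lyapunov function for all objectives, and $W_k\in[0,16\kappa^2]$ measures the error of the learned vectors. To cover $k=0$ we set $z^{-1}=z^0$, $\rho^{-1}=\rho^0$, $b_i^{-1}=0$ and $a_{-1}=0$. Then $U^k=M^{k-1}(x^k)$ and $\lambda^k=\nabla\Psi_{\tau_k}(U^k)$ for all $k\ge0$. Put $\zeta^k=(x^k-x^{k-1},-\rho^{k-1})$.

We begin with the tracking errors.

\begin{lemma}\label{track}
The iterates satisfy $\|\rho^k\|\le R_k$, $\|\zeta^k\|\le\sqrt2R_k$ and
\begin{gather}
\|q_i(z^{k+1})-q_i(z^k)\|\le\ell r_k,\label{drift}\\
\big|U_i^k-u_i(x^k)-\ip{E_i^{k-1}}{\zeta^k}\big|\le9\kappa^3R_k^2,\qquad |U_i^k-u_i(x^k)|\le\tau_k,\label{val}\\
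S_{k+1}\le S_k-\tfrac12r_k\eta_k+2\kappa R_ka_k\chi_k+2\ell R_kr_k.\label{S}
\end{gather}
\end{lemma}
\begin{proof}
Lemma \ref{inner} gives $\|\rho^{k+1}\|\le(1-\theta)\|\rho^k\|+\theta R_k$. So $\|\rho^k\|\le R_k$ by induction, and the bound on $\zeta^k$ follows. The same lemma gives
\[
\|z^{k+1}-z^k\|\le r_k+3\kappa\theta R_k\le4\kappa r_k ,
\]
and hence \eqref{drift}. The first part of \eqref{val} is Lemma \ref{basic}(iii) at $z^{k-1}$. It implies $|U_i^k-u_i(x^k)|\le4\sqrt2\kappa R_k+9\kappa^3R_k^2\le7\kappa R_k\le\tau_k$.

The gradient of $\psi_k$ at $w^k+v^k_{\delta^k}$ is $\sigma^k$ plus the $y$-block of $e^k$. Therefore $\sigma'=\nabla\psi_k(w^{k+1})$ satisfies $2\kappa\|\sigma'\|\le(1-\theta)\eta_k$. Also $\|w^{k+1}\|\le\kappa(1+\|\sigma'\|)$. Moving from $z^k$ to $z^{k+1}$, we get
\[
\|\sigma^{k+1}\|\le\|\sigma'\|+4\kappa r_k\big(1+\|w^{k+1}\|\big)\le(1+\theta/8)\|\sigma'\|+8\kappa^2r_k .
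\]
Multiply by $2\kappa R_{k+1}$ and use $(1+\theta/8)^2(1-\theta)\le1-\theta/2$. This gives $S_{k+1}\le(1-\theta/2)R_k\eta_k+2\ell R_kr_k$. Since $R_k\eta_k=S_k+2\kappa R_ka_k\chi_k$, this is \eqref{S}.
\end{proof}

Next, $\Gamma_k$ both certifies stationarity and measures the decrease of a weighted objective.

\begin{lemma}\label{step}
We have $\Gamma_k\ge0$. With $\lambda=\lambda^{k+1}$,
\begin{gather}
l_\lambda(x^{k+1};x)\ge-\Gamma_k\|x-x^{k+1}\|\qquad\text{for all }x\in\X,\label{slope}\\
\Phi_\lambda(x^{k+1})-\Phi_\lambda(x^k)\le-r_k\Gamma_k+2r_k\eta_k+2\ell R_kr_k.\label{dec}
\end{gather}
\end{lemma}
\begin{proof}
Let $x$ be feasible in \eqref{xup} and put $x_t=x^{k+1}+t(x-x^{k+1})$ for $t\in[0,1]$. The $M_i^k$ are convex and $\Psi_{\tau_{k+1}}$ is increasing in each coordinate. So the objective of \eqref{xup} at $x_t$ is at most
\[
\Psi_{\tau_{k+1}}\big(U^{k+1}+t(M^k(x)-U^{k+1})\big)+\ip{d^k-p^k_{\lambda^k}}{x_t-x^k},
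\]
with equality at $t=0$. The derivative of this expression at $t=0$ is therefore nonnegative, and it equals $h_k(x)-h_k(x^{k+1})$. Thus $x^{k+1}$ minimizes $h_k$ over the feasible set of \eqref{xup}. As $h_k(x^k)=0$, we get $\pi_k\ge0$, and so $\Gamma_k\ge0$. Convexity of $h_k$ now gives, for every $x\in\X$,
\begin{equation}\label{hk}
h_k(x)\ge-\pi_k\max\Big\{1,\frac{\|x-x^k\|}{r_k}\Big\}\ge h_k(x^{k+1})-\frac{\pi_k}{r_k}\|x-x^{k+1}\| .
\end{equation}
By \eqref{res} and the definition of $e^k$,
\[
A(z^k)\big(\hat d^k,\,w^k+v^k_{\delta^k}\big)-\nabla F_\lambda(z^k)=(0,\sigma^k)+e^k .
\]
Hence $\|\hat d^k-q_\lambda^x(z^k)\|\le\eta_k$, and Lemma \ref{basic}(ii) yields
\[
\|\hat d^k-\nabla\varphi_\lambda(x^k)\|\le\eta_k+\ell R_k/4,\qquad
\|\hat d^k-\nabla\varphi_\lambda(x^{k+1})\|\le\eta_k+\ell R_k .
\]
The second bound and \eqref{hk} give \eqref{slope}. The first bound and the smoothness of $\varphi_\lambda$ give
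\[
\Phi_\lambda(x^{k+1})-\Phi_\lambda(x^k)\le-\pi_k+r_k(\eta_k+\ell R_k/4)+\ell r_k^2/4 .
\]
Substituting $\pi_k=r_k(\Gamma_k-\eta_k-\ell R_k)$ proves \eqref{dec}.
\end{proof}

The following lemma is the reason why $m$ drops out of the leading term. A large prediction error $a_k$ lowers $W_k$, which can recover only as fast as the weights and the iterate move.

\begin{lemma}\label{learn}
We have $\sum_i\omega_i^k\|b_i^{k+1}-b_i^k\|^2\le a_k^2/2$ and
\[
W_{k+1}\le W_k-\tfrac14a_k^2+12\kappa^2\chi_k+8\kappa\ell r_k .
\]
\end{lemma}
\begin{proof}
Let $\bar E_i=b_i^{k+1}-q_i(z^k)$, so that $\|\bar E_i\|\le4\kappa$. Let $\xi=A(z^k)^\top e^k$. Then $\|\xi\|^2\le2\|e^k\|^2$ and $\ip{E^k_{\delta^k}}{\xi}=\|e^k\|^2$. The map $\Pi$ is nonexpansive and fixes $b_i^k$ and $q_i(z^k)$. For $\chi_k>0$ this gives
\begin{align*}
\sum_i\omega_i^k\|b_i^{k+1}-b_i^k\|^2&\le\frac{\|\xi\|^2}{4\chi_k^2}\le\frac{a_k^2}2,\\
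\sum_i\omega_i^k\big(\|\bar E_i\|^2-\|E_i^k\|^2\big)&\le-\frac{\ip{E^k_{\delta^k}}{\xi}}{\chi_k^2}+\frac{\|\xi\|^2}{4\chi_k^2}\le-\frac{a_k^2}2 .
\end{align*}
For $\chi_k=0$ both sums and $a_k$ vanish. Since $\omega^k=2\lambda^k+\delta^k=2\lambda^{k+1}-\delta^k$, \eqref{facts} gives
\[
2\sum_i\lambda_i^{k+1}\|\bar E_i\|^2\le2W_k-\frac{a_k^2}2+\sum_i\delta_i^k\big(\|E_i^k\|^2+\|\bar E_i\|^2\big)\le2W_k-\frac{a_k^2}2+24\kappa^2\chi_k .
\]
Finally, $\|E_i^{k+1}\|^2\le\|\bar E_i\|^2+8\kappa\ell r_k$ by \eqref{drift}.
\end{proof}

\begin{lemma}\label{lyap}
Let $Z_k=12\kappa a_k+2(a_{k-1}^2+12\kappa^2\chi_k)^{1/2}+3\ell R_k$. Then
\[
V_{k+1}-V_k\le-r_k(\Gamma_k-10c\eps)+(\tau_{k+1}-\tau_k)\log m-\tfrac14\tau_k\chi_k^2+\gamma R_kZ_k^2 .
\]
\end{lemma}
\begin{proof}
We have the identity
\begin{align*}
V_{k+1}-V_k={}&\big[\Phi_{\lambda^{k+1}}(x^{k+1})-\Phi_{\lambda^{k+1}}(x^k)+4S_{k+1}-4S_k\big]
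+\big[\ip{\delta^k}{U^k}+\tau_k\Ent(\lambda^{k+1})-\tau_k\Ent(\lambda^k)\big]\\
&+(\tau_{k+1}-\tau_k)\Ent(\lambda^{k+1})+\ip{\delta^k}{u(x^k)-U^k}.
\end{align*}
By \eqref{S} and \eqref{dec}, the first bracket is at most $-r_k\Gamma_k+10\ell R_kr_k+8\kappa R_ka_k\chi_k$. By \eqref{gibbs} and \eqref{kl}, the second equals $-\tau_k\KL(\lambda^{k+1}\|\lambda^k)\le-\tau_k\chi_k^2/2$.

For the last term, let $D_i=b_i^k-b_i^{k-1}$. Then $E_i^{k-1}=E_i^k-D_i+q_i(z^k)-q_i(z^{k-1})$. So \eqref{drift} and \eqref{val} give
\[
\big|U_i^k-u_i(x^k)-\ip{E_i^k-D_i}{\zeta^k}\big|\le\big(\tfrac9{16}+\sqrt2\big)\ell R_k^2\le2\ell R_k^2 .
\]
By \eqref{facts}, $\|E^k_{\delta^k}\|\le2\kappa a_k\chi_k$. For $k\ge1$ we have $\omega^k\le2\omega^{k-1}+\delta^k$ and $\|D_i\|\le4\kappa$. The Cauchy--Schwarz inequality, Lemma \ref{learn} and \eqref{facts} then give
\[
\|D_{\delta^k}\|^2\le\chi_k^2\sum_i\omega_i^k\|D_i\|^2\le\chi_k^2\big(a_{k-1}^2+12\kappa^2\chi_k\big).
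\]
This also holds for $k=0$, where $D_i=0$. Using $\|\zeta^k\|\le2R_k$ and $\|\delta^k\|_1\le\sqrt2\chi_k$, we obtain
\[
\ip{\delta^k}{u(x^k)-U^k}\le R_k\chi_k\big(Z_k-8\kappa a_k\big).
\]
Add the estimates and use $R_k\chi_kZ_k\le\frac14\tau_k\chi_k^2+R_k^2Z_k^2/\tau_k\le\frac14\tau_k\chi_k^2+\gamma R_kZ_k^2$.
\end{proof}

Combining the last two lemmas gives descent of all objectives at once.

\begin{proposition}\label{prop}
Suppose that iterations $0,\dots,n-1$ of Algorithm \ref{alg} are executed, where $n\ge1$. Then
\begin{equation}\label{key}
\max_i\big(\Phi_i(x^n)-\Phi_i(x^0)\big)\ \le\ \max_iU_i^n+2\tau_n\ \le\ 2\eps\bar R-\frac12\sum_{k<n}r_k\max\{\Gamma_k,\eps\}.
\end{equation}
\end{proposition}
\begin{proof}
The first inequality follows from \eqref{val} at $k=0$ and $k=n$, since $U^0=0$. In the rest of the proof, sums run over $0\le k<n$.

As $R_k$ is nondecreasing and $0\le W_k\le16\kappa^2$, summation by parts gives $\sum R_k(W_k-W_{k+1})\le16\kappa^2R_n$. By Lemma \ref{learn},
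\[
\sum R_ka_k^2\le64\kappa^2R_n+\sum R_k\big(48\kappa^2\chi_k+32\kappa\ell r_k\big).
\]
Moreover $\sum R_ka_{k-1}^2\le2\sum R_ka_k^2$, and
\[
Z_k^2\le432\kappa^2a_k^2+12a_{k-1}^2+144\kappa^2\chi_k+27\ell^2R_k^2 .
\]
The coefficient of $\sum R_ka_k^2$ in the resulting bound is at most $456\kappa^2$. With $C=3\cdot10^4=3/c$ we therefore get
\[
\gamma\sum R_kZ_k^2\le C\gamma\kappa^4R_n+C\gamma\sum R_k\big(\kappa^4\chi_k+\kappa^3\ell r_k+\ell^2R_k^2\big).
\]
We bound the four terms separately:
\begin{gather*}
C\gamma\kappa^4R_n\le C\gamma^2\kappa^4\tau_n\le\tau_n,\qquad
C\gamma\kappa^3\ell R_kr_k\le3c\eps r_k,\qquad
C\gamma\ell^2R_k^3\le c\eps r_k,\\
C\gamma\kappa^4R_k\chi_k\le\tfrac14\tau_k\chi_k^2+C^2\gamma^3\kappa^8R_k\le\tfrac14\tau_k\chi_k^2+9c\eps r_k .
\end{gather*}
The third bound uses $\gamma\le c\theta$. The fourth uses Young's inequality, $R_k\le\gamma\tau_k$ and $\gamma^3\kappa^8=c^3\eps/\kappa\le c^3\eps\theta$. Since $23c\le1/4$, summing Lemma \ref{lyap} gives
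\[
V_n\le V_0+\tau_n+(\tau_n-\tau_0)\log m-\sum r_k(\Gamma_k-\eps/4).
\]
As $w^0=0$, we have $4S_0\le8\kappa R_0\le\tau_0$. So $V_0\le(2+\log m)\tau_0$ by \eqref{val}. By \eqref{gibbs} and \eqref{val}, $\max_iU_i^n\le\Psi_{\tau_n}(U^n)\le V_n+\tau_n$. Hence
\[
\max_iU_i^n+2\tau_n\le\Lambda\tau_n-\sum r_k(\Gamma_k-\eps/4)=\eps\bar R-\sum r_k(\Gamma_k-\eps/2),
\]
where the equality is \eqref{par}. For $k<n-1$ the stopping test failed, so $\Gamma_k-\eps/2\ge\frac12\max\{\Gamma_k,\eps\}$. For $k=n-1$, $\Gamma_k\ge0$ gives $\Gamma_k-\eps/2\ge\frac12\max\{\Gamma_k,\eps\}-\eps$. Since $r_{n-1}\le\bar R$, \eqref{key} follows.
\end{proof}

\subsubsection{Convergence Towards Pareto Stationarity}

\begin{theorem}\label{main}
Let Assumption \ref{A} hold, normalized so that $L=1$.
\begin{enumerate}[(a)]
\item Let $\Delta<\infty$ and $\eps\in(0,1]$. Algorithm \ref{alg} stops, and its output satisfies
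\[
\Phi(\hat x)\le\Phi(x^0)\qquad\text{and}\qquad\G(\hat x)\le3\eps .
\]
With an absolute implied constant, the number of iterations is
\[
K=O\Big(\frac{\kappa^3}{\theta}\,\mathcal B\Big),\qquad
\mathcal B=\frac{\Delta}{\eps^{2}}+\frac{\Lambda}{\eps^{4/3}}\log\frac{\kappa\Lambda}{\eps},\qquad \Lambda=6+\log m .
\]
Under (S), the iterations use $O(\kappa^4\mathcal B)$ evaluations of each kind listed in Remark \ref{cost}. Under (A), they use $O(\kappa^{7/2}\mathcal B)$ gradients and Hessian-vector products of $f$, and $O(\kappa^3\mathcal B)$ UL value vectors and weighted UL gradients.
\item Run Algorithm \ref{alg} with $\eps=1,\frac12,\frac14,\dots$, starting each run at the output of the previous one. List the iterates $x^k$ of all runs in order. Every limit point of this sequence is Pareto stationary, whether or not $\Delta$ is finite.
\end{enumerate}
\end{theorem}

Replacing $\eps$ by $\eps/3$ in (a) gives the statements in the introduction.

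\begin{proof}
\emph{(a) Number of iterations.} The left side of \eqref{key} is at least $-\Delta$. So $\sum_{k<n}r_k\le2\Delta/\eps+4\bar R$ whenever $n$ iterations are executed. The number of iterations with $R_k=\bar R$ is therefore at most
\[
\frac1\theta\Big(\frac{2\ell\Delta}{c\eps^2}+4\Big).
\]
While $R_k<\bar R$, we have $\tau_k=\tau_0\big(1+\theta\eps\gamma/(4\Lambda)\big)^k$ and $\tau_k/\tau_0<\Lambda/(\eps\gamma)$. The number of these iterations is at most
\[
1+\frac{8\Lambda}{\theta\eps\gamma}\log\frac{\Lambda}{\eps\gamma}
=O\Big(\frac{\kappa^3\Lambda}{\theta\eps^{4/3}}\log\frac{\kappa\Lambda}\eps\Big).
\]
This bounds $K$. The oracle counts follow from Remark \ref{cost}.

\emph{Quality of the output.} Let $\lambda=\lambda^K$. By the stopping test and \eqref{slope},
\begin{equation}\label{fin}
l_\lambda(x^K;x)\ge-\eps\|x-x^K\|\qquad\text{for all }x\in\X .
\end{equation}
Suppose first that $\max_iU_i^K+2\tau_K\le0$. Then $\hat x=x^K$, and $\Phi(\hat x)\le\Phi(x^0)$ by \eqref{key}. Taking $x=x^K+d_\ell(x^K)$ in \eqref{fin} and using \eqref{dl} gives $\G(\hat x)\le\eps$.

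Otherwise $\hat x=x^0$, and we must bound $\G(x^0)$. In this case \eqref{key} gives $\sum_{k<K}r_k<4\bar R$. Hence $\|x^K-x^0\|<4\bar R$ and $\Lambda\tau_K<2\eps\bar R$. By \eqref{gibbs},
\[
\ip\lambda{U^K}\ge\max_iU_i^K-\tau_K\log m>-(2+\log m)\tau_K .
\]
With \eqref{val}, this shows that
\[
\Phi_\lambda(x^K)\ge\Phi_\lambda(x^0)-\Lambda\tau_K\ge\Phi_\lambda(x^0)-2\eps\bar R .
\]
Let $x'=x^0+d_\ell(x^0)$ and $t=\|d_\ell(x^0)\|$, and suppose that $\ell t>3\eps$. Then $\bar R<ct$, so $\|x'-x^K\|\le1.1t$. Since $\nabla\varphi_\lambda$ is $(\ell/2)$-Lipschitz, \eqref{dl} and \eqref{fin} give
\[
\Phi_\lambda(x')\le\Phi_\lambda(x^0)-0.75\,\ell t^2,\qquad
\Phi_\lambda(x')\ge\Phi_\lambda(x^K)-1.1\,\eps t-0.31\,\ell t^2 .
\]
Together these imply $0.44\,\ell t^2\le2\eps\bar R+1.1\,\eps t\le1.2\,\eps t<0.4\,\ell t^2$, a contradiction. So $\G(x^0)\le3\eps$.

\emph{(b)} Let $\bar x$ be a limit point. Since $\X$ is closed and $\Phi$ is continuous on it, $\Phi_1$ does not tend to $-\infty$ along the sequence. In a run that never stopped, \eqref{key} and $r_k\ge r_0$ would force it to do so. Thus all runs are finite.

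Suppose that $\bar x$ is not Pareto stationary. Then $\max_il_i(\bar x;x')<0$ for some $x'\in\X$. By continuity there are $\alpha,\beta>0$ such that
\[
\max_il_i(x;x')<-\alpha\|x'-x\|\qquad\text{for all }x\in\mathcal N:=\{x\in\X:\|x-\bar x\|\le\beta\}.
\]
By \eqref{slope}, in every run $\Gamma_k>\alpha$ whenever $x^{k+1}\in\mathcal N$.

Along the runs, $\|x^1-x^0\|\le\bar R\to0$. So infinitely many runs contain an iterate $x^{k_0}$ with $k_0\ge1$ and $\|x^{k_0}-\bar x\|\le\beta/2$. Take such a run with $\eps\le\alpha$. Its last iterate lies outside $\mathcal N$, because $\Gamma_{K-1}\le\eps$. Let $k_1>k_0$ be the first index after $k_0$ with $x^{k_1}\notin\mathcal N$. Then $\sum_{k=k_0}^{k_1-2}r_k\ge\beta/2-\bar R$, and $\Gamma_k>\alpha$ for each $k$ in this sum. By \eqref{key},
\[
\max_iU_i^K+2\tau_K\le2\eps\bar R-\frac\alpha2\Big(\frac\beta2-\bar R\Big)\le-\frac{\alpha\beta}8
\]
once $\eps$ is small. Such a run returns $x^K$ and lowers every objective by at least $\alpha\beta/8$.

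By \eqref{key} and the output rule, no run raises any objective. Hence $\Phi_1\to-\infty$ along the starting points of the runs. Within a run, $\Phi_1(x^k)\le\Phi_1(x^0)+2\eps\bar R$. So $\Phi_1\to-\infty$ along the whole sequence, which is a contradiction.
\end{proof}

\begin{remark}\label{opt}
The order $\Delta\eps^{-2}$ cannot be improved. Carmon et al.\ \cite{CDHS} prove that, in sufficiently high dimension, every deterministic method needs $\Omega(\Delta\eps^{-2})$ query points to reach $\|\nabla h\|\le\eps$ for some $h$ with $1$-Lipschitz gradient and $h(x^0)-\inf h\le\Delta$. Their hard functions satisfy $\|\nabla h\|=O(\sqrt\Delta)$. For $\Delta$ below an absolute constant, the choice $F_i=h(x)$, $g_i=0$, $f=\frac12\|y\|^2$, $\X=\R^{n_1}$ thus satisfies Assumption \ref{A}, and $\G=\|\nabla h\|$. Each iteration of rMOBA queries the UL functions at one point. For such $\Delta$ and fixed $\kappa$, the complexity of the task in Theorem \ref{main}(a) is therefore $\Theta(\eps^{-2})$ as $\eps\to0$, uniformly over all $m$ with $\log m\le\eps^{-2/3}/\log(e/\eps)$.
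\end{remark}

\section{Conclusion}

Under the assumptions of gMOBA, an approximately Pareto stationary point that worsens no objective can be found with a number of derivative evaluations whose leading term does not depend on $m$. One tracked linear system and one rank-one correction per iteration suffice. We do not claim that the powers of $\kappa$ or the term of order $\eps^{-4/3}$ are optimal. The constant $c$ was chosen for ease of proof, and we have not tested the method numerically.

\end{document}
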